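# Optimal Fixed-Budget Pure Exploration of Multi-Armed Bandits with Heavy-Tailed Martingale Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Financial returns are both heavy-tailed and dependent. Motivated by such data, Yu et al. (2018) studied best arm identification when the noise is only a martingale difference sequence with a bounded $p$-th moment. We determine the optimal probability of error of this problem under a fixed budget, for every $p\in(1,+\infty)$ and every profile of gaps, up to a factor depending only on $p$. There are three regimes. For $p<2$, the hardness is $\sum_k\Delta_k^{-p}$, and bandit feedback is as good as observing all arms. For $p>2$, the hardness is governed by the gap entropy. At $p=2$, a third formula holds. We also show that a single algorithm can be optimal for all gap profiles simultaneously if and only if $p\ne2$. The algorithms that achieve this know neither the gaps nor the moment bound.

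## 1 Introduction

In pure exploration of Multi-Armed Bandits (MAB) with a fixed budget, a learner makes $T$ pulls among $K$ arms and then names the arm that it believes has the largest mean. The classical theory assumes independent sub-Gaussian payoffs. Even there, no algorithm matches on every instance what could be done with knowledge of the gaps (Carpentier and Locatelli, 2016; Degenne, 2023).

Both classical assumptions fail for asset returns. Extreme values are frequent, and volatility persists, so the conditional variance has no deterministic bound. Yu et al. (2018) proposed to assume only that the noise has conditional mean zero and a bounded $p$-th moment. For $p\in(1,2]$, they bounded the error of successive rejects with the empirical average (EA) by a polynomial in $1/T$. They also stated an exponential bound for a truncated average that is given a lower bound on the gaps. They gave no lower bound and no identification theorem for $p>2$, although the cryptocurrency returns in their experiments have fitted tail indices between 2.5 and 4.7.

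In this paper, we solve the fixed-budget problem in this model. There are three difficulties. First, a suboptimal arm can imitate the best arm for a long time, and elimination favours exactly such arms. Second, the volatility can differ among arms and change with time. Third, the best division of the budget depends on gaps that the learner does not know. Our contributions are as follows.

- We find the optimal probability of error, up to a constant factor, for every $p>1$, every gap profile and every budget above a constant multiple of $K$. It is always polynomial in $1/T$, so no truncation can give exponential decay under unconditional moment bounds.
- For every $p\ne2$, we give one algorithm that attains the optimum on all profiles, knowing only $p$, $K$ and $T$. The main technical step is the case $p>2$.
- We prove that no such algorithm exists at $p=2$.

## 2 Preliminary and Related Work

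In this section, we fix notation, state the problem and the main theorem, and review earlier work.

### 2.1 Notations

There are $K\ge2$ arms. The $l$-th pull of arm $k$ returns $\pi_{k,l}=\mu_k+\xi_{k,l}$. An algorithm makes at most $T$ adaptive pulls, possibly using independent randomness, and returns an arm $\mathsf{Out}$. The best arm is $\mathsf{Opt}$. The EA, its error and its empirical standard error are

$$\hat\mu_{k,n}=\frac1n\sum_{l\le n}\pi_{k,l},\qquad \bar\xi_{k,n}=\hat\mu_{k,n}-\mu_k,\qquad \hat s_{k,n}=\frac1n\Big(\sum_{l\le n}(\pi_{k,l}-\hat\mu_{k,n})^2\Big)^{1/2}.$$

A number is *dyadic* if it equals $2^i$ for some $i\in\mathbb Z$. For a dyadic integer $n$, an arm is at *level* $n$ when its number of pulls lies in $[n,2n)$.

We write $\operatorname{Log}x=1+\max\{0,\log x\}$. Then $\operatorname{Log}(xy)$ is at most both the sum and the product of $\operatorname{Log}x$ and $\operatorname{Log}y$, and $\operatorname{Log}x\le2\max\{1,\sqrt x\}$. The positive constants $c,C$ depend only on $p$ and may change from line to line.

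### 2.2 Assumptions and Problem Definition

We make three assumptions.

1. The best arm is unique.
2. For all $k,l$, we have $\mathbb E[\xi_{k,l}\mid\xi_{k,1},\dots,\xi_{k,l-1}]=0$.
3. For all $k,l$, we have $\mathbb E|\xi_{k,l}|^p\le\sigma^p$.

The moment bound is unconditional, and the dependence among arms is arbitrary. Yu et al. (2018) impose the martingale condition relative to the whole interaction history. Listing each arm's noises in the order of its pulls, padded with zeros, then gives Assumption 2. We index the moment bound in the same way. All examples in our lower bounds also satisfy their version of the martingale condition.

A *gap profile* is a vector $\Delta$ with $0<\Delta_2\le\dots\le\Delta_K$, and we set $\Delta_1=\Delta_2$. In the analysis, arms are numbered by decreasing mean. Let $\mathcal P(\Delta)$ be the class of bandits that satisfy Assumptions 1–3 and have $\mu_1-\mu_k\ge\Delta_k$ for all $k\ge2$. Our benchmark is

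$$\mathcal E_p(T,\Delta)=\inf_{\mathcal A}\sup_{\mathcal P(\Delta)}\mathbb P[\mathsf{Out}\ne\mathsf{Opt}],$$

where $\mathcal A$ may know $p$, $\sigma$ and the whole profile, but not the order of the arms.

For $j\in\mathbb Z$, *group* $j$ consists of the arms $k\ge2$ with $2^{-j-1}<\Delta_k\le2^{-j}$. Let $K_j$ be its size. Summing over nonempty groups, define

$$H_j=4^jK_j,\qquad H=\sum_jH_j,\qquad G=\sum_jH_j\log\frac{eH}{H_j},\qquad \Lambda=\sum_j\sqrt{H_j}.$$

Thus $H\le\sum_{k\ge2}\Delta_k^{-2}\le4H$, and $G/H-1$ is the gap entropy of Chen and Li (2016), computed from rounded gaps. Finally, let

$$
R_p(T,\Delta)=\begin{cases}
\sigma^p\,T^{1-p}\sum_{k\ge2}\Delta_k^{-p}, & 1<p<2,\\[4pt]
\sigma^2\,T^{-1}\big(\Lambda^2+\sum_{k\ge2}\Delta_k^{-2}\log k\big), & p=2,\\[4pt]
(\sigma^2G/T)^{p/2}, & p>2.
\end{cases}
$$

**Main Theorem.** *For every $p>1$ there are constants $c,C$ such that, for all $K$, $\sigma$, $\Delta$ and $T\ge CK$,*

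$$c\min\{1,R_p(T,\Delta)\}\le\mathcal E_p(T,\Delta)\le C\min\{1,R_p(T,\Delta)\}.$$

*If $p\ne2$, an algorithm whose only inputs are $p,K,T$ attains the upper bound for all $\sigma$ and $\Delta$. If $p=2$, this is impossible with any constant $C$, even when $\sigma$ is known.*

The Main Theorem is the combination of Theorems 1–5 below. When all gaps equal $d$ and $\sigma=1$, the three rates have orders $K/(T^{p-1}d^p)$, $K\log K/(Td^2)$ and $(K/(Td^2))^{p/2}$.

### 2.3 Related Work

For independent bounded payoffs, Audibert et al. (2010) introduced successive rejects and UCB-E, and Karnin et al. (2013) introduced sequential halving. Carpentier and Locatelli (2016) showed that unknown hardness costs a factor $\log K$ in the error exponent. Balagopalan et al. (2026) convert fixed-confidence algorithms into fixed-budget ones at a logarithmic cost.

The gap entropy arose in the Gaussian fixed-confidence problem (Chen and Li, 2016; Chen et al., 2017). Its role there was settled by Aronow et al. (2026) and Yao et al. (2026). We do not use their theorems. In that setting a single algorithm must pay an additional iterated-logarithm term, which does not appear here.

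For heavy tails, Bubeck et al. (2013) studied regret, Agrawal et al. (2020) obtained asymptotic optimality under fixed confidence, and Kagrecha et al. (2022) studied fixed budgets with unknown moment bounds. These works assume independent payoffs. Without independence, Lesigne and Volný (2001) showed that $n^{-p/2}$ is the right large-deviation rate for the average of one martingale when $p\ge2$.

The closest bandit result that we know is the EA bound of Yu et al. (2018), shown in Table 1. For $p<2$, we improve it by a factor of order at least $K^p(\log K)^{p-1}$ on every profile.

**Table 1:** Fixed-budget guarantees for martingale noise with unconditional moment bounds. Constants are omitted.

| work | moment | probability of error | matching lower bound | needs gaps |
|---|---|---|---|---|
| Yu et al. (2018), EA | $1<p\le2$ | $\sigma^pK^2(\log K/T)^{p-1}\max_kk^{p-1}\Delta_k^{-p}$ | no | no |
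| Theorem 1 | $1<p<2$ | $\sigma^pT^{1-p}\sum_k\Delta_k^{-p}$ | yes | no |
| Theorem 2 | $p>2$ | $(\sigma^2G/T)^{p/2}$ | yes | no |
| Theorem 3 | $p=2$ | $\sigma^2T^{-1}(\Lambda^2+\sum_k\Delta_k^{-2}\log k)$ | yes | yes, unavoidably |

Several ingredients come from earlier work. Polynomial elimination schedules were studied by Shahrampour et al. (2017). Confidence levels of the form $\log(T/(mn))$ go back to Audibert and Bubeck (2009), with a data-dependent version in Lattimore (2018). Promoting arms separately at each level resembles asynchronous halving (Li et al., 2020). Lemma 2 uses a standard self-normalized supermartingale (de la Peña et al., 2009). The lower bounds use the rare spikes of Bahadur and Savage (1956) and the separation of sample scales of Farrell (1964).

## 3 Algorithms and Analyses

In this section, we first bound the tails of the EA. We then treat the cases $p<2$, $p>2$ and $p=2$.

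### 3.1 Empirical Estimations of Expected Payoffs

Fix an arm and omit its index. Write $S_n=\sum_{l\le n}\xi_l$ and $Q_n=\sum_{l\le n}\xi_l^2$.

**Lemma 1.** *For $x>0$,*

$$\mathbb P\Big[\max_{l\le n}|S_l|\ge nx\Big]\le\begin{cases}C\sigma^pn^{1-p}x^{-p},&p\le2,\\ C\big(\sigma^2/(nx^2)\big)^{p/2},&p\ge2.\end{cases}$$

*For $p\ge2$, the same bound holds for $\mathbb P[\hat s_n\ge x]$.*

*Proof.* The inequality of Burkholder (1973) gives $\mathbb E\max_{l\le n}|S_l|^p\le C\,\mathbb EQ_n^{p/2}$. We also have $Q_n^{p/2}\le\max\{1,n^{p/2-1}\}\sum_l|\xi_l|^p$ and $\hat s_n\le\sqrt{Q_n}/n$. Markov's inequality gives both claims. □

For $p>2$, it is much less likely that the EA is far from the mean while the sample looks calm.

**Lemma 2.** *Let $p>2$ and $\beta=(p-2)/4$. For $x,z>0$,*

$$\mathbb P\big[|\bar\xi_n|\ge x,\ \hat s_n\le x/z\big]\le C\Big(\frac{\sigma^2}{nx^2}\Big)^{p/2}\big(e^{-z^2/320}+n^{-\beta}\big).$$

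*Proof.* Let $\zeta=\min\{z^2,n^{\beta/p}\}$, so that $e^{-\zeta/320}\le e^{-z^2/320}+Cn^{-\beta}$. If $\zeta<80$, Lemma 1 gives the claim. Assume $\zeta\ge80$.

It suffices to bound the probability of $F=\{x\le\bar\xi_n<2x,\ \hat s_n\le x/z\}$, since we can then sum over $x,2x,4x,\dots$ and over both signs. Put $y=nx$. On $F$,

$$Q_n=n^2\hat s_n^2+S_n^2/n\le5y^2/\zeta\le y^2/16.$$

Let $\tau$ be the first time that $S_\tau\ge y/2$. On $F$, no increment exceeds $y/4$, so $\tau\le n$ and $S_n-S_\tau\ge y/4$.

For every real $u$ we have $e^{u-u^2}\le1+u+2^{p-1}|u|^p$. Indeed, $e^{u-u^2}\le1+u$ for $u\ge-1/2$, and otherwise the right side is at least one. Let $D_l=2^{p-1}\sum_{i\le l}\mathbb E[|\xi_i|^p\mid\xi_1,\dots,\xi_{i-1}]$. Then, for $\lambda>0$,

$$Z_l=\exp(\lambda S_l-\lambda^2Q_l-\lambda^pD_l)$$

is a supermartingale. Take $\lambda=\zeta/(40y)$. On $F\cap\{\lambda^pD_n\le1\}$, we have $Z_n/Z_\tau\ge e^{\zeta/320-1}$. Conditioning at $\tau$ and using Lemma 1,

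$$\mathbb P[F]\le\mathbb P[\tau\le n]\,e^{1-\zeta/320}+\lambda^p\,\mathbb ED_n\le C\sigma^py^{-p}\big(n^{p/2}e^{-\zeta/320}+n\zeta^p\big).$$

Since $n\zeta^p\le n^{p/2-\beta}$, the claim follows. □

### 3.2 Pure Exploration with $1<p<2$

#### 3.2.1 Description of Algorithm 1

We use sequential halving, but spend geometrically more of the budget on later rounds.

**Algorithm 1** Halving with a polynomial schedule

1. **Input:** $T,K,p$. Set $g=p/(2p-2)>1$ and make all arms active.
2. **For** $r=\lceil\log_2K\rceil,\dots,1$:
   - Bring each active arm to $n_r=\lceil\frac12(2^{g-1}-1)T2^{-gr}\rceil$ pulls.
   - Keep the $2^{r-1}$ active arms with the largest $\hat\mu_{k,n_r}$.
3. **Return** the remaining arm.

#### 3.2.2 Theoretical Guarantee of Algorithm 1

**Theorem 1.** *If $1<p<2$ and $T\ge2K$, Algorithm 1 errs with probability at most $CR_p(T,\Delta)$ on $\mathcal P(\Delta)$.*

*Proof.* At most $2^r$ arms take part in round $r$. The number of pulls is therefore at most $K+\frac12(2^{g-1}-1)T\sum_{r\ge1}2^{r(1-g)}=K+T/2\le T$.

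Let $D=\sum_{k\ge2}\Delta_k^{-p}$. Suppose that arm 1 is removed in round $r$, and put $h=2^{r-1}$ and $k_r=\lceil h/2\rceil+1$. Then at least $h/2$ arms $k\ge k_r$ have an EA no smaller than that of arm 1. Hence either $\bar\xi_{1,n_r}\le-\Delta_{k_r}/2$, or at least $h/2$ suboptimal arms have $\bar\xi_{k,n_r}\ge\Delta_k/2$.

We have $\Delta_{k_r}^{-p}\le2D/h$. Apply Lemma 1, together with Markov's inequality for the number of deviating arms among all $K-1$ suboptimal arms. Each of the two events has probability at most

$$C\sigma^pn_r^{1-p}D/h\le C\sigma^pT^{1-p}D\,2^{r(p/2-1)}.$$

The sum over $r$ converges because $p<2$. □

### 3.3 Pure Exploration with $p>2$

#### 3.3.1 Description of Algorithm 2

Arms that reach the same level with comparable standard errors form a *queue*. An arm receives a large confidence bonus only if few earlier members of its queue compete with it. This rule spends the budget according to the gap entropy without estimating the gaps.

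Unseen spikes can make the best arm look calm and slightly inferior. A sparse schedule of *rescue pulls* handles this case.

For real $m>0$, define $z_n(m)=\sqrt{320(p+2)\operatorname{Log}(T/(mn))}$. This function is nonincreasing in $m$, is at least one, and satisfies

$$e^{-z_n(m)^2/320}\le\min\{1,mn/T\}^{p+2}.\tag{1}$$

**Algorithm 2** Queued UCB with rescue pulls

1. **Input:** $T,K,p$. Let $n_0$ be the largest dyadic integer at most $T/(4K)$.
2. **Whenever** an arm $k$ reaches a dyadic number $n\ge n_0$ of pulls:
   - Round $\hat s_{k,n}$ up to a dyadic number $s=s_{k,n}$, leaving zero unchanged.
   - Let $q$ be one plus the number of arms $k'$ already in queue $(n,s)$ with $U_{k',n}\ge\hat\mu_{k,n}$.
   - Set $U_{k,n}=\hat\mu_{k,n}+s\,z_n(q)$. This is the *index* of $k$ while it is at level $n$.
   - Add $k$ permanently to queue $(n,s)$.
3. Pull each arm $n_0$ times.
4. **For** epochs $1,\dots,\lfloor T/4\rfloor$, choose the following pulls from the state at the start of the epoch, and then make them.
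   - Make one *main pull* of an arm with the largest index.
   - For each $i\ge1$ such that $i^2$ divides the epoch number and level $2^i$ is occupied, make one *rescue pull* of an arm at that level with the largest $\hat\mu_{k,2^i}$.
5. **Return** the arm with the most main pulls.

The algorithm makes at most $(2+\pi^2/6)T/4<T$ pulls. We will use the following property of the queues.

**(Q)** If $r$ members of queue $(n,s)$ satisfy $\hat\mu_{k,n}\le y\le U_{k,n}$, then the last of them to arrive has $q\ge r$. Its EA is therefore at least $y-s\,z_n(r)$.

#### 3.3.2 Theoretical Guarantee of Algorithm 2

**Theorem 2.** *If $p>2$ and $T\ge CK$, Algorithm 2 errs with probability at most $C(\sigma^2G/T)^{p/2}$ on $\mathcal P(\Delta)$.*

*Proof.* Let $A\ge1$ be a sufficiently large constant depending only on $p$. The constants $C$ inside this proof do not depend on $A$. Put

$$v=\frac{T}{AG},\qquad\rho_n=\sqrt{v/n},\qquad\eta=(\sigma^2/v)^{p/2},\qquad\theta=\mu_1-\Delta_2/2.$$

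It suffices to bound the probability of error by $C\eta$. Sums over $n$ range over the dyadic integers in $[n_0,T]$, and sums over $t$ range over dyadic numbers. Let $s_n(t)$ be the dyadic number in $(t\rho_n/2,t\rho_n]$.

**Step 1: Three estimates on the profile.** Since $k\Delta_k^{-2}\le\sum_{i=1}^K\Delta_i^{-2}\le8H\le8G$, we have

$$\Delta_k^2\ge\rho_n^2\,Akn/(8T).\tag{2}$$

For each $k$, sum a geometric series over $n>t^2v\Delta_k^{-2}$. This gives

$$\sum_n n\sum_{k:\,\Delta_k>t\rho_n}(\rho_n/\Delta_k)^p\le Ct^{2-p}\,v\sum_k\Delta_k^{-2}\le Ct^{2-p}T.\tag{3}$$

Let $m_n(s)$ be the number of $k\in\{1,\dots,K\}$ with $\Delta_k\le4s\,z_n(k/2)$. These $k$ form an initial segment. We claim that, for every real $t>0$,

$$\sum_nn\,m_n(t\rho_n)\le CT\max\{t,t^2\}/\sqrt A.\tag{4}$$

Put $a_k=5120(p+2)t^2v\Delta_k^{-2}$. Arm $k$ is counted at level $n$ only if $n\le a_k\operatorname{Log}(2T/(kn))$, which implies $n\le a_k\operatorname{Log}(2T/(ka_k))$. The left side of (4) is thus at most

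$$Ct^2v\sum_k\Delta_k^{-2}\Big(\operatorname{Log}\frac A{t^2}+\operatorname{Log}\frac GH+\operatorname{Log}\frac{H\Delta_k^2}{k}\Big).$$

We have $H\operatorname{Log}(G/H)\le G$. In the last term, $k=1$ contributes at most $5H$ to the sum. The $r$-th member of group $j$ satisfies $H\Delta_k^2/k\le(H/H_j)(K_j/r)$, and $\sum_{r\le K_j}\operatorname{Log}(K_j/r)\le2K_j$. So group $j$ contributes at most $4H_j(\operatorname{Log}(H/H_j)+2)$. The whole expression is at most $CT(t^2/A)\operatorname{Log}(A/t^2)$, which proves (4).

**Step 2: The cost of large indices.** Call a pair $(k,n)$ with $k\ne1$ *high* if arm $k$ reaches level $n$ and $U_{k,n}\ge\theta$. Let $B$ be the sum of $n$ over all high pairs. We show that

$$\mathbb P[B>T/50]\le C\eta.\tag{5}$$

First consider pairs with $\bar\xi_{k,n}\ge\Delta_k/4$. Those with $\Delta_k\le\rho_n$ contribute at most $2v\sum_k\Delta_k^{-2}\le16T/A$. By Lemma 1 and (3), the others contribute at most $C\eta T$ in expectation.

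Every remaining high pair has $\hat\mu_{k,n}<\theta-\Delta_k/4$, and so has $s_{k,n}>0$. Suppose that queue $(n,s)$, with $s=s_n(t)$, contains $N\ge1$ such arms. Let $r=\lceil N/2\rceil$. By (Q) with $y=\theta$, at least $r$ of them satisfy

$$\Delta_k\le4s\,z_n(r).\tag{6}$$

Hence $\Delta_r\le4s\,z_n(r)$, and $N\le2m_n(s)$. By (4), the queues with $t\le1$ contribute at most $CT/\sqrt A$ to $B$.

For $t>1$, put $t'=t\sqrt{\operatorname{Log}t^3}$ and $m=m_n(t'\rho_n)$, so that $m\ge m_n(s)\ge1$. If $r<(m+1)/t^3$, then $N\le4m/t^3$. Otherwise $s\,z_n(r)\le t'\rho_nz_n(m+1)$, and (6) forces $k\le m$. In both cases,

$$N\le4mt^{-3}+2\,\#\{k\le m:\hat s_{k,n}>t\rho_n/4\}.$$

Multiply by $n$ and sum over $n$ and $t>1$. By (4), the first term contributes at most $CT/\sqrt A$. By Lemma 1 and (4), the expected contribution of the second is at most $C\eta T\sum_{t>1}t^{2-p}\operatorname{Log}t^3\le C\eta T$.

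Thus $B\le CT/\sqrt A+Y$, where $Y\ge0$ and $\mathbb EY\le C\eta T$. For large $A$, Markov's inequality gives (5).

**Step 3: A good event.** Put

$$\gamma=\frac\beta{p+2},\qquad u_n=\max\{n^{-\gamma},n/T\},\qquad\bar M_n=\lceil u_nT/n\rceil.$$

Note that $\sum_nu_n\le C$. Let $M_n(s)$ be the least integer $M\ge\bar M_n$ such that $\Delta_k>4s\,z_n(M)$ for every arm $k>M$. If this integer exceeds $\bar M_n$, minimality gives $\Delta_M\le4s\,z_n(M-1)\le4s\,z_n(M/2)$, and so $M\le m_n(s)$. Therefore $w=nM_n(s)/T$ satisfies

$$u_n\le w\le2u_n+n\,m_n(s)/T.\tag{7}$$

For every level $n$ and every dyadic $t\ge u_n$, with $s=s_n(t)$ and $M=M_n(s)$, we require two properties.

- **(E1)** If $\hat s_{1,n}\le s$, then $|\bar\xi_{1,n}|<s\,z_n(3M)$.
- **(E2)** At most $M$ arms $k>M$ have both $\hat s_{k,n}\le s$ and $\bar\xi_{k,n}\ge\Delta_k/2$.

By Lemma 2 and (1), property (E1) fails with probability at most

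$$C\eta\,t^{-p}\big(\min\{1,w\}^{p+2}+n^{-\beta}\big).\tag{8}$$

For $k>M$, apply Lemma 2 with $x=\Delta_k/2$ and $z=z_n(M)$, and note that $\Delta_k>t\rho_n$. By Markov's inequality, (E2) fails with probability at most

$$C\eta\,\frac{\min\{1,w\}^{p+2}+n^{-\beta}}{w}\cdot\frac nT\sum_{k:\,\Delta_k>t\rho_n}(\rho_n/\Delta_k)^p.\tag{9}$$

Fix $t>1$. By (4) and (7), the sum of (8) over $n$ is at most $C\eta t^{2-p}$. The first fraction in (9) is at most two, so (3) gives the same bound for (9). These bounds are summable over $t>1$.

For $t\le1$, both (8) and (9) are at most $C\eta t^{-p}(w^{p+1}+n^{\gamma-\beta})$. By (4) and (7), their sum over $n$ and $u_n\le t\le1$ is at most

$$C\eta\Big(\sum_nu_n+\sum_{t\le1}t^{-p}\,t^{p+1}+\sum_nn^{\gamma(p+1)-\beta}\Big)\le C\eta.$$

From now on, assume that $B\le T/50$ and that every instance of (E1) and (E2) holds. We show that the algorithm is then correct.

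**Step 4: The index of the best arm.** Suppose that arm 1 reaches level $n$. Let $\epsilon_n$ be the smallest value of $s$ considered at this level in Step 3, so that $\epsilon_n\le2u_n\rho_n$.

First suppose that $s=s_{1,n}\ge\epsilon_n$, and let $M=M_n(s)$. By (E1), $\hat\mu_{1,n}>\mu_1-s\,z_n(3M)$. Consider the earlier members of the queue whose index is at least $\hat\mu_{1,n}$. By (Q), fewer than $M$ of them have an EA below $\hat\mu_{1,n}-s\,z_n(M)$. Each of the others either has $k\le M$, or has $k>M$ and

$$\bar\xi_{k,n}>\Delta_k-2s\,z_n(M)>\Delta_k/2.$$

By (E2), arm 1 receives $q\le3M$. Hence $U_{1,n}>\mu_1$.

Now suppose that $s_{1,n}<\epsilon_n$. By (E1), $\hat\mu_{1,n}>\mu_1-d_n$, where $d_n=\epsilon_nz_n(\bar M_n)$. We have

$$d_nz_n(\bar M_n)\le C\rho_nu_n\operatorname{Log}(1/u_n)\le C\rho_n\sqrt{u_n}.$$

For large $A$, it follows from (2) that

$$\Delta_k>8d_nz_n(\bar M_n)\quad\text{for all }k\ge\bar M_n.\tag{10}$$

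If $n^{1+\gamma}\ge T$, then $\bar M_n=1$, so $d_n<\Delta_2/8$ and $U_{1,n}>\theta$.

If $n^{1+\gamma}<T$, call an arm that reaches level $n$ *quiet* if $\hat\mu_{k,n}\ge\hat\mu_{1,n}$ and $U_{k,n}<\theta$. A quiet arm has $\hat s_{k,n}\le U_{k,n}-\hat\mu_{k,n}<d_n$. If $k>\bar M_n$, it also has $\bar\xi_{k,n}>\Delta_k-d_n>\Delta_k/2$. Let $s'$ be the dyadic number in $[d_n,2d_n)$. Then $s'\ge\epsilon_n$, and (10) gives $M_n(s')=\bar M_n$. By (E2), there are at most $2\bar M_n$ quiet arms.

We have shown that $U_{1,n}<\theta$ is possible only when $n^{1+\gamma}<T$, and that level $n$ then has at most $2\bar M_n$ quiet arms.

**Step 5: Counting epochs.** Call an epoch *idle* if all indices are below $\theta$ at its start. In every other epoch, the main pull goes to arm 1 or to a high pair. The latter happens at most $B$ times.

Fix a level $n=2^i$ with $U_{1,n}<\theta$. The epochs that start with arm 1 at this level form an interval. Apart from fewer than $i^2$ initial epochs, divide it into windows of at most $i^2$ epochs, each beginning at a multiple of $i^2$. The first epoch of each window has a rescue pull at level $n$. It goes either to a quiet arm, possibly arm 1, or to a high pair $(k,n)$.

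The first case occurs in at most $2\bar M_nn$ windows. In the second case, the window can contain an idle epoch only if arm $k$ leaves level $n$ during it. This happens at most once for each high pair.

Let $h_n$ be the number of high pairs at level $n$. For $n_0\ge16$ we have $i^2\le n$, so the number of idle epochs is at most

$$\sum_{n:\,n^{1+\gamma}<T}(\log_2n)^2\,(1+2\bar M_nn+h_n)\le5T\sum_{n\ge n_0}(\log_2n)^2n^{-\gamma}+B.$$

When $T/K$ exceeds a large enough constant, $n_0$ is large and the first term is at most $T/50$. At most $3T/50$ main pulls then go to suboptimal arms. This is less than half of $\lfloor T/4\rfloor$, so the algorithm returns arm 1. □

**Remark 1.** Theorem 2 applies in particular to independent Gaussian arms with an unknown variance $\sigma^2$. It reaches any fixed probability of error with a budget of order $K+\sigma^2G$, without information on the gaps. This is consistent with Carpentier and Locatelli (2016), whose factor $\log K$ concerns the exponential rate at larger budgets.

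### 3.4 Pure Exploration with $p=2$

#### 3.4.1 Description of Algorithm 3

Here the bonus is computed from the gap profile.

**Algorithm 3** UCB with a known profile

1. **Input:** $T,\Delta$. For each nonempty group, set $\nu_j=4^jT/(100\Lambda\sqrt{H_j})$.
2. Set $b_n=\min\{2^{-j-2}:\nu_j\le n\}$, with $\min\emptyset=\infty$.
3. Pull each arm once. In each remaining round, pull an arm maximizing $\hat\mu_{k,n}+b_n$, where $n$ is its level.
4. **Return** the most pulled arm.

#### 3.4.2 Theoretical Guarantee of Algorithm 3

**Theorem 3.** *If $p=2$ and $T\ge10K$, Algorithm 3 errs with probability at most $CR_2(T,\Delta)$ on $\mathcal P(\Delta)$.*

*Proof.* We have $\sum_jK_j\nu_j=T/100$ and $\sum_j4^j/\nu_j=100\Lambda^2/T$. By Lemma 1, the probability that $\bar\xi_{1,n}\le-b_n$ at some level is at most

$$C\sigma^2\sum_j\ \sum_{\text{dyadic }n\ge\nu_j}4^j/n\le C\sigma^2\Lambda^2/T.$$

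Outside this event, the index of arm 1 always exceeds $\mu_1$. An arm $k$ of group $j$ is then pulled at a level $n\ge\nu_j$ only if $\bar\xi_{k,n}>\Delta_k/2$.

The initial pulls, the levels $n<\nu_j$ and the levels $n<T/(100k^2)$ account for at most $K+T/25$ suboptimal pulls. Arm $k$ has at most $C\log k$ other levels. Each contributes at most $n\,\mathbb P[\bar\xi_{k,n}>\Delta_k/2]\le C\sigma^2\Delta_k^{-2}$ in expectation. An error requires these contributions to total at least $T/3$, and Markov's inequality completes the proof. □

## 4 Lower Bounds

In this section, we show that the three upper bounds are tight, and that the one for $p=2$ requires knowledge of the gaps.

### 4.1 Hard Instances

Each example first draws a hidden *regime*. Given the regime, all payoffs are independent and have the prescribed means, so Assumption 2 holds. Arms are noiseless unless stated otherwise. If the regime probabilities that we specify sum to more than one, we scale them down, which preserves Assumption 3.

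An arm with mean $\mu$ *imitates $y$ for $n$ pulls* if its payoffs are as follows. For $l\le n$, the payoff is the *spike* $y+(\mu-y)/\lambda_l$ with probability $\lambda_l$, and is $y$ otherwise. Later payoffs equal $\mu$. For $l\le n$,

$$\mathbb E|\xi_l|^p\le2|\mu-y|^p\lambda_l^{1-p}.\tag{11}$$

We use either the *flat* rate $\lambda_l=1/(8n)$ or the *decreasing* rate $\lambda_l=1/(16\sqrt{ln})$. With either rate, the probability of any spike is at most $1/8$.

**Lemma 3.** *Let $m$ be a dyadic integer. Suppose that $m$ suboptimal arms imitate $\mu_1$ for $n\ge4T/m$ pulls, and that the labels of the arms are uniformly permuted. Then every algorithm errs with probability at least $1/4$.*

*Proof.* By Markov's inequality, with probability at least $3/4$ the number $h$ of imitators without a spike is at least $\lceil m/2\rceil$. Condition on the set of labels of these arms and arm 1, and on all payoffs of the other labels. The first $n$ payoffs of these $h+1$ arms are identical, and arm 1 is uniformly placed among them.

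At most $\lfloor m/4\rfloor$ arms can be pulled more than $n$ times. Even if doing so reveals an arm's identity, the probability of success is at most $(\lfloor m/4\rfloor+1)/(h+1)\le2/3$. □

The second construction hides the best arm in a group of unknown size. Draw independent $L_j$, uniform on $\{0,\dots,K_j\}$. A *reference* mean vector has $L_j$ arms of mean $-2^{-j}$ for each $j$, and all remaining arms have mean $-4\Delta_K$. Labels are uniformly permuted. Let $\Pi$ be the distribution obtained by raising a uniformly chosen one of the remaining arms to mean zero. Every mean vector drawn from $\Pi$ has gaps at least $\Delta$.

Run a given algorithm on the reference, with either no noise or independent Gaussian noise, and write $\mathbb P_0$ for the resulting law. Whenever $L_j\ge K_j/2$, secretly *mark* a uniform arm of mean $-2^{-j}$. Let $N_j$ be its number of pulls, with $N_j=0$ if there is no mark, and let $\tau_j=\mathbb E_0N_j$. Let $F_j$ be the event that this marked arm exists, is not returned, and has $N_j\le16\tau_j$.

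**Lemma 4.** *The following statements hold.*

1. *$\sum_jK_j\tau_j\le2T$.*
2. *$\mathbb P_0[F_j]\ge3/8$ for all but at most 16 groups. We call the groups with this property regular.*
3. *Raising the marked arm of group $j$ to mean zero, on the event that it exists, gives a sub-probability distribution on mean vectors that is dominated by $\Pi$.*

*Proof.* The mark is uniform among at least $K_j/2$ arms, which gives the first claim.

At most 16 groups have their marked arm returned with probability above $1/16$. For every other group, $\mathbb P_0[F_j]\ge\frac12-\frac1{16}-\frac1{16}$.

After raising the marked arm, we have a uniformly labelled vector with one zero mean and with $L_j$ reduced by one. The new vector of counts has the same probability as the old one, which gives the third claim. □

### 4.2 Matching Lower Bounds

**Theorem 4.** *For every $p>1$ and $T\ge K$, we have $\mathcal E_p(T,\Delta)\ge c\min\{1,R_p(T,\Delta)\}$.*

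*Proof.* Fix an algorithm.

**Case $p<2$.** Take the means $0,-\Delta_2,\dots,-\Delta_K$. In regime $k\ge2$, arm $k$ imitates zero for $4T$ pulls at the flat rate. By (11), we can give this regime probability $\sigma^p/(2\Delta_k^p(32T)^{p-1})$. Lemma 3 with $m=1$ proves the claim.

**Case $p=2$, second term.** Use the same means. For each dyadic integer $m<K$, let $n_m=\lceil4T/m\rceil$. For $1\le b\le(K-1)/m$, introduce a regime in which the arms $(b-1)m+2,\dots,bm+1$ imitate zero for $n_m$ pulls at the decreasing rate. Give it probability $c\sigma^2/(n_m\Delta_{bm+1}^2)$.

Each arm appears in at most one regime for each $m$. By (11), the variance of its $l$-th payoff is at most

$$32c\sigma^2\sum_{m:\,n_m\ge l}\sqrt{l/n_m},$$

which is at most $\sigma^2$ for small $c$. The regime probabilities sum to at least

$$\frac{c\sigma^2}{5T}\sum_m\sum_bm\Delta_{bm+1}^{-2}\ge\frac{c\sigma^2}{5T}\sum_m\sum_{k>m}\Delta_k^{-2}\ge\frac{c\sigma^2}{5T}\sum_{k\ge2}\Delta_k^{-2}\log k.$$

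Lemma 3 gives the second term of $R_2$.

**Case $p=2$, first term.** Apply Lemma 4 without noise. Let $n_j$ be the least dyadic integ$\text{er}$ that is at least $16\tau_j$, so that $\sum_jK_jn_j\le65T$. Among regular groups with the same $n_j$, keep only the largest $j$. Call the resulting set $J$.

Draw the means from $\Pi$. In regime $j\in J$, of probability $c\sigma^24^j/n_j$, the best arm imitates $-2^{-j}$ for $n_j$ pulls at the decreasing rate. The $n_j$ with $j\in J$ are distinct dyadic integers, so Assumption 3 holds as above.

In regime $j$ without a spike, the run agrees with the reference run as long as the marked arm has at most $n_j$ pulls. By Lemma 4, the probability of error in this regime is at least $\frac78\cdot\frac38$. A geometric sum and the Cauchy–Schwarz inequality give

$$\sum_{j\in J}\frac{4^j}{n_j}\ge\frac34\sum_{j\text{ regular}}\frac{4^j}{n_j}\ge\frac{3}{260T}\Big(\sum_{j\text{ regular}}\sqrt{H_j}\Big)^2.$$

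The other groups contribute at most $16\sqrt H$ to $\Lambda$, and the second term of $R_2$ already covers $\sigma^2H/T$.

**Case $p>2$.** Suppose that the algorithm errs with probability at most $1/200$ on every bandit with gaps at least $\Delta$ and independent $\mathcal N(0,V)$ noise. We show that $G\le103\,T/V$.

We first use Lemma 1 of Kaufmann et al. (2016): if two bandits differ only in one arm, the expected number of pulls of this arm, times its Kullback–Leibler divergence, is at least the binary divergence between the two probabilities of any event of the run. Start from the means $0,-\Delta_2,\dots,-\Delta_K$ and move arm $k$ to $+\Delta_k$. The gaps remain at least $\Delta$, and the divergence per pull is $2\Delta_k^2/V$. Hence arm $k$ has at least $V\Delta_k^{-2}$ expected pulls on the original bandit. Summing gives $H\le T/V$.

Now apply Lemma 4 with this Gaussian noise. Let $W$ be the sum of the noises observed on the marked arm of group $j$. The likelihood ratio for raising this arm to zero is

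$$Z=\exp\big(2^{-j}W/V-4^{-j}N_j/(2V)\big).$$

The same expression with $-W$ in place of $W$ has mean one. Let $F\subseteq F_j$ be an event on which $N_j\le\ell V4^j$. Then $\mathbb E_0[Z^{-1}\mathbb 1_F]\le e^\ell$, and the Cauchy–Schwarz inequality gives

$$\mathbb E_0[Z\mathbb 1_F]\ge e^{-\ell}\,\mathbb P_0[F]^2.\tag{12}$$

Take $F=F_j\cap\{N_j\le V4^j\}$. By Lemma 4, the left side of (12) is at most the probability of error under $\Pi$. Hence $\mathbb P_0[F]\le\sqrt{e/200}<1/8$. For regular $j$, the rest of $F_j$ therefore has probability at least $1/4$.

Let $\ell_j=16\tau_j/(V4^j)$, and let $N^*$ be the number of pulls of the best arm. Applying (12) to the rest of $F_j$ gives

$$\mathbb P_\Pi\big[V4^j<N^*\le\ell_jV4^j\big]\ge e^{-\ell_j}/16.$$

On every run, $\sum_{j:\,V4^j<N^*}V4^j/N^*\le4/3$. Taking expectations yields $\sum_{j\text{ regular}}e^{-\ell_j}/(16\ell_j)\le4/3$, and so $\sum_{j\text{ regular}}e^{-2\ell_j}\le22$.

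For regular $j$, the inequality $\log x\le x$ gives

$$H_j\log(H/H_j)\le2\ell_jH_j+He^{-2\ell_j}.$$

For every other group, the left side is at most $H$. Lemma 4 also gives $\sum_j\ell_jH_j\le32T/V$. Altogether, $G\le39H+64T/V\le103\,T/V$.

Consequently, with $V=104\,T/G$, the algorithm errs with probability above $1/200$ on some such Gaussian bandit. Use this noise in a regime of probability $\min\{1,c\sigma^pV^{-p/2}\}$. Assumption 3 holds for small $c$, and the claim follows. □

**Remark 2.** For $p<2$, the proof remains valid if the first $T$ payoffs of every arm are revealed. By Theorem 1, $T$ adaptive pulls therefore give the same order of error as all $KT$ observations.

**Remark 3.** For a fixed profile, our examples also have raw $p$-th moments bounded uniformly in $T$. The exponential bound for the truncated average in Theorem 2 of Yu et al. (2018) thus cannot hold if their moment assumption is read unconditionally. Their use of Bernstein's inequality requires bounds on conditional moments.

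### 4.3 The Cost of Unknown Gaps at $p=2$

The last argument adapts the arm-flipping construction of Carpentier and Locatelli (2016).

**Theorem 5.** *Let $p=2$, $\sigma=1$, $K=2^{L+1}-1$ with $L\ge2$, and $T\ge K^2$. For every algorithm, there are a profile $\Delta$ and a bandit in $\mathcal P(\Delta)$ on which*

$$\mathbb P[\mathsf{Out}\ne\mathsf{Opt}]\ge c\,(\log\log K)\,R_2(T,\Delta).$$

*Proof.* Run the algorithm on the noiseless bandit with $2^r$ arms of mean $-4^r$, for $r=0,\dots,L$. Since $\sum_{r=1}^L1/r>\log L$, there is an $r\ge1$ whose arms together receive at most $T/(r\log L)$ pulls in expectation.

Choose one of these arms uniformly, and let $n=\lceil4T/(2^rr\log L)\rceil$. Because $T\ge K^2$, we have $n\le5T/(2^rr\log L)$. With probability at least $1/4$, the chosen arm is pulled at most $n$ times and is not returned.

Now give this arm mean $+4^r$. In a regime of probability $1/(64\cdot16^rn)$, let it imitate $-4^r$ for $n$ pulls at the flat rate. By (11), Assumption 3 holds. For some choice of the arm, the probability of error is at least

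$$\frac{c}{16^rn}\ge\frac{c\,r8^{-r}\log L}{T}.$$

Let $\Delta$ be the gaps of the new bandit. Fewer than $2^{r+1}$ of them lie in $(4^r,2\cdot4^r]$. The others consist of $2^i$ gaps in $(4^i,2\cdot4^i]$ for each $r<i\le L$. Hence $\Lambda^2\le C8^{-r}$ and $\sum_k\Delta_k^{-2}\log k\le Cr8^{-r}$, so that $R_2(T,\Delta)\le Cr8^{-r}/T$. □

## 5 Conclusion

We determined the optimal fixed-budget probability of error for martingale noise with a bounded $p$-th moment, for every $p>1$ and every gap profile. For $p\ne2$, one algorithm attains it on all profiles without knowing the gaps or the scale of the noise. At $p=2$, unknown gaps cost a factor of order at least $\log\log K$, and the exact order of this cost remains open. Our constants are not optimized, and they deteriorate as $p$ approaches two.
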